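# Sharp Oracle Inequalities and Exact Minimax Constants for High Dimensional Inverse Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an approximately sparse inverse covariance matrix in operator norms. For an estimate computed by linear programming and thresholding, we prove an oracle inequality whose constants are explicit and, for Gaussian data, asymptotically optimal. We also determine the minimax error exactly. Over Gaussian models of degree at most $d$ with eigenvalues in $[\nu^{-1},\nu]$, its value in the matrix $\ell_1$ norm is

$$(1+o(1))\,\frac{\nu}{\sqrt n}\left\{d\sqrt{2\log(p/d)}+\sqrt{2(d+2)\log p}\right\}$$

whenever $d=o(p)$ and $d\log(p/d)=o(n)$. Exact constants are obtained as well for $\ell_\alpha$ balls and, when the degree diverges more slowly than any power of $p$, for the spectral norm and all other $\ell_q$ operator norms.

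**Keywords:** exact minimax constant, Gaussian graphical model, inverse covariance matrix, linear programming, oracle inequality, sparsity, thresholding

## 1. Introduction

Let $X^{(1)},\ldots,X^{(n)}$ be independent observations on a vector $X\in\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma_0$. We wish to estimate $\Omega_0=(\Omega^0_{ij})=\Sigma_0^{-1}$. When $p$ is large, the sample covariance matrix

$$S=\frac1n\sum_{i=1}^n(X^{(i)}-\bar X)(X^{(i)}-\bar X)'$$

cannot usefully be inverted, and one relies on the sparsity of $\Omega_0$. Write $\deg(\Omega)$ for the largest number of nonzero off-diagonal entries in a column of $\Omega$, and put $\lambda_n=(n^{-1}\log p)^{1/2}$.

The main theorem of Yuan (2010) states that an estimate built from Dantzig selectors satisfies, with high probability,

$$\|\hat\Omega-\Omega_0\|_{\ell_1}\le C\inf_{\Omega\in\mathcal O}\big\{\|\Omega-\Omega_0\|_{\ell_1}+(\deg(\Omega)+1)\delta\big\},\tag{1}$$

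provided that the infimum is small. Here $\delta$ is at least of order $\lambda_n$, and $\mathcal O$ is a set of well conditioned approximate inverses of $\Sigma_0$ with $\ell_1$ norm at most $\tau$. The constant $C$ depends on $\tau$ and on both extreme eigenvalues of $\Omega_0$.

Subsequent work weakened the assumptions and established optimal rates. Cai, Liu and Luo (2011) introduced the CLIME estimate. Sun and Zhang (2013) dispensed with the bound on the $\ell_1$ norm, and Liu and Wang (2017) gave a tuning-insensitive method. Ren et al. (2015) reached optimal rates by thresholding asymptotically normal estimates of the entries. Cai, Liu and Zhou (2016) found minimax rates in all operator norms. These results identify the operator norm error up to a constant factor.

Exact constants are available for sparse normal means (Donoho and Johnstone, 1994; Abramovich et al., 2006) and for regression with independent Gaussian covariates (Su and Candès, 2016; Javanmard and Montanari, 2018; Guo et al., 2024). Rigollet and Tsybakov (2012) gave sharp oracle inequalities for covariance matrices in the Frobenius norm. We know of no such result for sparse inverse covariance matrices in an operator norm.

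The order of (1) cannot be improved, and our purpose is to find its optimal form. For Gaussian data, up to arbitrarily small losses in the constants and in the exponent of $p$, we obtain

$$\|\hat\Omega-\Omega_0\|_{\ell_q}\le\inf_{\Omega}\left\{\|\Omega-\Omega_0\|_{\ell_1}+\lambda_{\max}(\Omega_0)\frac{d\sqrt{2\log(p/d)}+\sqrt{2(d+2)\log p}}{\sqrt n}\right\},\tag{2}$$

where $d=\deg(\Omega)$ and the infimum is unrestricted. Neither $\tau$ nor the condition number appears in this bound. With a variance parameter in place of $\lambda_{\max}(\Omega_0)$, it holds under the tail assumptions of Yuan (2010).

We then show that none of the three terms in (2) can be reduced by a constant factor. The first is the approximation error, and the second is the cost of locating $d$ neighbors. The third arises because the loss is a maximum over $p$ columns. For bounded degree it has the same order as the second, and the minimax error is $\nu(d+\sqrt{d+2})\sqrt{2}\lambda_n$ to first order.

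Section 2 defines the estimate and Section 3 states the results. Section 4 discusses their limits, and Section 5 contains the proofs.

## 2. Methodology

We write $\|\cdot\|_{\ell_q}$ for the vector $\ell_q$ norm and for the operator norm it induces. Further, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $e_j$ the $j$th unit vector.

### 2.1 Initial Estimate

Following Cai, Liu and Luo (2011), let the $j$th column of $\tilde\Omega$ solve the linear program

$$\min_{\beta\in\mathbb R^p}\|\beta\|_{\ell_1}\qquad\text{subject to }\|S\beta-e_j\|_{\ell_\infty}\le\delta.\tag{3}$$

The column is set to zero if (3) is infeasible.

### 2.2 Bias Correction

The shrinkage in (3) is removed by the correction of Janková and van de Geer (2017),

$$Y=\tilde\Omega+\tilde\Omega'-\tilde\Omega'S\tilde\Omega.\tag{4}$$

This matrix is already symmetric. We thereby avoid the factor of two that symmetrization contributes to (1).

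### 2.3 Thresholding

Soft thresholding $Y$ at the level $\|Y-\Omega_0\|_{\max}$ would put a coefficient of one on the approximation error. That level, however, is a maximum of about $p^2/2$ errors, and it is too high to give (2). We use a lower threshold and tolerate false edges. For parameters $\kappa,A>0$, let

$$t_k=\kappa\sqrt{2n^{-1}\log(p^{1+2A}/k)},\qquad k=1,\ldots,p.\tag{5}$$

We choose among these levels by a step-up rule, in the spirit of false discovery rate thresholding (Abramovich et al., 2006; Jiang and Zhang, 2013).

**ALGORITHM FOR COMPUTING $\hat\Omega$**

**Input:** $S$ and the parameters $\delta,\kappa,A$. **Output:** a symmetric estimate $\hat\Omega$.

- Compute $\tilde\Omega$ from (3) and $Y$ from (4).
- Let $\hat k$ be the largest $k$ such that some column of $Y$ has at least $k$ off-diagonal entries exceeding $t_k$ in absolute value. If there is no such $k$, let $\hat k=1$.
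- Set $\hat\Omega_{jj}=Y_{jj}$, and $\hat\Omega_{ij}=\operatorname{sign}(Y_{ij})(|Y_{ij}|-t_{\hat k})_+$ for $i\ne j$.

## 3. Theory

Let $W=\Omega_0(X-\mu)$. We assume that

$$\lambda_{\max}(\Omega_0)\le\nu,\qquad \mathbb Ee^{(X_i-\mu_i)^2/K^2}\le2,\qquad \mathbb Ee^{W_i^2/K^2}\le2\qquad(1\le i\le p).\tag{6}$$

A similar coordinatewise condition appears in Cai, Liu and Zhou (2016). The noise level is measured by

$$\sigma_m^2=\max_j\ \sup_{u}\frac{\operatorname{Var}(W_j\,u'W)}{\|u\|^2+u_j^2},$$

where $u\neq0$ ranges over vectors with at most $m$ nonzero entries. Under (6), $\sigma_m^2\le2mK^4$.

For Gaussian $X$ we have $\sigma_m\le\lambda_{\max}(\Omega_0)$ for every $m$. Indeed, with $U=(ue_j'+e_ju')/2$,

$$\operatorname{Var}(W'UW)=2\|\Omega_0^{1/2}U\Omega_0^{1/2}\|_F^2\le\lambda^2_{\max}(\Omega_0)(\|u\|^2+u_j^2).$$

### 3.1 Oracle Inequality

Order the off-diagonal entries in column $j$ of $\Omega_0$ by decreasing absolute value. Let $J_j(k)$ consist of $j$ and the positions of the first $k$ of them. Define

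$$\Delta_j(k)=\sum_{i\notin J_j(k)}|\Omega^0_{ij}|,\qquad\psi(k)=kt_k+\sqrt{k+2}\;t_1,$$

where $kt_k=0$ for $k=0$.

**Theorem 1** *For every $A>0$ and $0<\varepsilon\le1$ there is an integer $m=m(A,\varepsilon)$ with the following property. Assume (6), and take $\kappa\ge\max\{\sigma_m,\nu^{-1}\}$ and $\delta=C_0\lambda_n$, where $C_0$ is large enough in terms of $K$ and $A$. Then with probability at least $1-p^{-A}$, for all $1\le q\le\infty$,*

$$\begin{aligned}\|\hat\Omega-\Omega_0\|_{\ell_q}&\le(1+\varepsilon)\max_j\min_{0\le k<p}\{\Delta_j(k)+\psi(k)\}\\&\le(1+\varepsilon)\inf_{\Omega\in\mathbb R^{p\times p}}\{\|\Omega-\Omega_0\|_{\ell_1}+\psi(\deg(\Omega))\},\end{aligned}\tag{7}$$

*provided that $p\ge p_0$ and*

$$\gamma:=\lambda_n+\max_j\sum_{i\ne j}\min\{|\Omega^0_{ij}|,\lambda_n\}\le c_0.\tag{8}$$

*The positive constants $p_0$ and $c_0$ depend only on $A,\varepsilon,K,\nu$ and $C_0$.*

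Theorem 1 covers the setting of (1). There the coordinates of $X$ are sub-Gaussian and $\|\Omega_0\|_{\ell_1}$ is bounded, which gives (6). Moreover, $\gamma\le\|\Omega-\Omega_0\|_{\ell_1}+(\deg(\Omega)+1)\lambda_n$ for every $\Omega$, so (8) holds when the infimum in (1) is small.

The event in the theorem does not depend on $\kappa$, which may therefore be chosen from the data. For Gaussian data and $\gamma\to0$, a first run with a crude constant $\kappa$ estimates $\lambda_{\max}(\Omega_0)$ consistently. A second run, with $\kappa$ slightly above that estimate, gives (2).

### 3.2 Sparse Models

From now on $X$ is Gaussian, $\nu>1$ is fixed, and $p\to\infty$ with $n$. We call $\rho_n$ the *exact minimax error* over a class $\mathcal M$ in the $\ell_q$ norm if

$$\inf_{\bar\Omega}\sup_{\Omega_0\in\mathcal M}\mathbb P\{\|\bar\Omega-\Omega_0\|_{\ell_q}\ge x\rho_n\}\longrightarrow\begin{cases}1&\text{for every }x<1,\\0&\text{for every }x>1,\end{cases}$$

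the infimum being over all estimates. We say that $\hat\Omega$ *attains* it if, for each $x>1$, the second limit is achieved by $\hat\Omega$ with $\kappa=\nu$ and a small fixed $A$. Consider

$$\mathcal M_1(\nu,d)=\{\Omega\succ0:\ \nu^{-1}\le\lambda_{\min}(\Omega)\le\lambda_{\max}(\Omega)\le\nu,\ \deg(\Omega)\le d\}.$$

**Theorem 2** *Assume that $1\le d=o(p)$ and $d\log(p/d)=o(n)$. The exact minimax error over $\mathcal M_1(\nu,d)$ in the $\ell_1$ norm is*

$$\rho_n=\frac{\nu}{\sqrt n}\left\{d\sqrt{2\log(p/d)}+\sqrt{2(d+2)\log p}\right\}.\tag{9}$$

*If $d\lambda_n\to0$ and $d\le p^{1-c}$ for a fixed $c\in(0,1)$, then $\hat\Omega$ attains it without knowledge of $d$.*

The sample size condition is weaker than the usual $d^2\log p=o(n)$, and it is essentially necessary. Once $d\log(p/d)\ge2n$, even the zero matrix has error at most $\nu\sqrt{d+1}\le\rho_n/\sqrt2$.

Taking $d$ bounded in Theorem 2 shows that neither term of $\psi$ can be reduced by a constant factor. Nor can the coefficient of the approximation error in (7). For $d\to\infty$, the proof gives a prior under which every estimate has error at least $(1-o_p(1))\|\Omega_0-\operatorname{diag}(\Omega_0)\|_{\ell_1}$, while $\psi(0)$ is negligible.

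For slowly growing degree, the constant is also optimal in every other operator norm.

**Theorem 3** *Assume that $d\to\infty$, $\log d=o(\log p)$ and $d\lambda_n\to0$. For every $1\le q\le\infty$, the exact minimax error over $\mathcal M_1(\nu,d)$ in the $\ell_q$ norm is $\nu d\sqrt{2n^{-1}\log p}$, and $\hat\Omega$ attains it.*

When $d\lambda_n\to0$, our priors lie within $o(1)$ of a multiple of the identity in the $\ell_1$ norm. Both theorems then remain true under the additional constraint $\|\Omega_0\|_{\ell_1}\le\tau_0$, for any $\tau_0\ge\nu$.

### 3.3 Approximately Sparse Models

For fixed $0<\alpha<1$, let

$$\mathcal M_2(\nu,\alpha,M)=\Big\{\Omega\succ0:\ \nu^{-1}\le\lambda_{\min}(\Omega)\le\lambda_{\max}(\Omega)\le\nu,\ \max_j\sum_{i\ne j}|\Omega_{ij}|^\alpha\le M\Big\}.$$

The role of the degree is now played by $d_*=M\lambda_n^{-\alpha}$.

**Theorem 4** *Assume that $d_*\to\infty$, $M\lambda_n^{1-\alpha}\to0$ and $d_*\le p^{1-c}$ for a fixed $c\in(0,1)$. The exact minimax error over $\mathcal M_2(\nu,\alpha,M)$ in the $\ell_1$ norm is*

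$$M\left\{2\nu^2n^{-1}\log(p/d_*)\right\}^{(1-\alpha)/2},$$

*and $\hat\Omega$ attains it. If $\log d_*=o(\log p)$, the same holds in every $\ell_q$ norm.*

## 4. Discussions

Formula (9) shows that the matrix problem is harder than the estimation of one prescribed column. Among $p$ columns, some have noise that points against all $d$ of their edges at once. This hides edges that lie well above the usual detection level. The lower bound for bounded degree is built on this effect.

Three limitations remain. Outside the range in which $\hat\Omega$ attains (9), our upper bound uses exhaustive subset selection. The spectral norm constant is not determined when $d$ is bounded or grows as a power of $p$. Finally, we have not optimized $p_0$ and $c_0$, and we report no simulations, so we make no claim about moderate sample sizes.

## 5. Proofs

### 5.1 Proof of Theorem 1

Set

$$\eta=\frac\varepsilon4,\qquad b=\frac{A}{4+8A},\qquad r=\left\lceil\frac{16}{b^2\eta^2}\right\rceil,\qquad m=r+1+\left\lceil\frac{6r}{b\eta}\right\rceil.$$

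In this subsection $C$ denotes constants depending only on $A,\varepsilon,K,\nu,C_0$. We take $p_0$ large and $c_0\le1$ small as needed.

Write $\mathbb E_n$ for the sample average, and let $\mathcal E$ be the event

$$\max\{\|S-\Sigma_0\|_{\max},\ \|S\Omega_0-I\|_{\max},\ \|\bar W\|_{\ell_\infty}\}\le\delta.$$

We have $S\Omega_0=\mathbb E_n(X-\mu)W'-(\bar X-\mu)\bar W'$ and $\mathbb E(X-\mu)W'=I$. By (6), all the products involved are sub-exponential. Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-p^{-2A}$ for $C_0$ large.

Put $Z=Y-\Omega_0$ and $\Xi=\Omega_0-\mathbb E_nWW'$. We first show that these two matrices are close.

**Lemma 5** *On $\mathcal E$, $\|Z-\Xi\|_{\max}\le C\gamma\lambda_n$.*

**Proof** Let $H=\tilde\Omega-\Omega_0$, let $h$ be its $j$th column, and let $J=\{i:|\Omega^0_{ij}|>\lambda_n\}$. Then $|J|\le\gamma/\lambda_n$ and $\sum_{i\notin J}|\Omega^0_{ij}|\le\gamma$. The true column is feasible in (3), so

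$$\|h\|_{\ell_1}\le2\|h_J\|_{\ell_1}+2\gamma,\qquad\|Sh\|_{\ell_\infty}\le2\delta.$$

Also $\nu^{-1}\|h\|^2\le h'\Sigma_0h\le2\delta\|h\|_{\ell_1}+\delta\|h\|_{\ell_1}^2$. Hence

$$\|h\|_{\ell_1}^2\le8|J|\|h\|^2+8\gamma^2\le8C_0\nu\gamma\left(2\|h\|_{\ell_1}+\|h\|_{\ell_1}^2\right)+8\gamma^2.$$

If $16C_0\nu\gamma\le1$, this yields $\|H\|_{\ell_1}\le(32C_0\nu+4)\gamma$. Expanding (4),

$$Z-\Xi=\bar W\bar W'-H'(S\Omega_0-I)-(S\Omega_0-I)'H-H'SH.$$

Each entry is at most $\delta^2+4\delta\|H\|_{\ell_1}$ in absolute value. Since $\lambda_n\le\gamma$, the lemma follows. ■

The next lemma collects what we need to know about the noise. Let $\bar t_k$ be defined as in (5), with $3A/2$ in place of $2A$.

**Lemma 6** *With probability at least $1-p^{-A}$, the following hold for every column $j$.*

*(a) $\max_i|Z_{ij}|\le2t_1$.*

*(b) For $1\le k\le p$, fewer than $r+kp^{-A}$ indices $i\ne j$ satisfy $|Z_{ij}|>\bar t_k$.*

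*(c) For $0\le k<p$, $\ \sum_{i\in J_j(k)}|Z_{ij}|\le2t_1(k+r)/\sqrt r$.*

*(d) If $T$ is disjoint from $J_j(k)$ and $k+1+|T|\le m$, then*

$$\frac1{\sqrt{k+2}}\sum_{i\in J_j(k)}|Z_{ij}|+\sum_{i\in T}|Z_{ij}|\le(1+|T|)\bar t_1.$$

**Proof** Each statement weakens as $\kappa$ grows. We may thus take $\kappa=\max\{\sigma_m,\nu^{-1}\}$, which lies between two positive constants.

Let $u\in[-1,1]^p$ have at most $m$ nonzero entries. Suppose that $\|u\|^2+u_j^2\le v$ with $1\le v\le m+1$, and that $0\le L\le2m(1+A)\log p$. The variable $u'\Xi e_j$ is an average of independent copies of a centered variable $\xi$ with variance at most $\kappa^2v$. By (6) and convexity, $\mathbb E\exp\{|W_ju'W|/(mK^2)\}\le2$. A Taylor expansion then gives

$$\log\mathbb Ee^{h\xi}\le\kappa^2vh^2/2+Ch^3\qquad(0\le h\le1/C).$$

Take $x=\kappa\sqrt{2vL/n}$ and $h=x/(\kappa^2v)\le C\lambda_n$. By Lemma 5 and Chernoff's bound,

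$$\mathbb P(\mathcal E,\ u'Ze_j>x)\le\exp(-L+Cnh\gamma\lambda_n+Cnh^3)\le\exp(-L+C\gamma\log p).$$

Summing over at most $2^m$ choices of signs, we obtain for nonnegative $u$

$$\mathbb P\Big(\mathcal E,\ \sum_iu_i|Z_{ij}|>\kappa\sqrt{2vL/n}\Big)\le p^{A/4}e^{-L}.\tag{10}$$

All failure probabilities below refer to intersections with $\mathcal E$.

For (a), use (10) with $u=e_i$, $v=2$ and $L=(2+2A)\log p$. The total failure probability is at most $p^{-7A/4}$.

For (b), let $N$ be the number of indices in question. Apply (10) to the indicator of each $r$-set not containing $j$, with $v=r$ and $L=r\log(p^{1+3A/2}/k)$. This gives

$$\mathbb E\left[\binom Nr\mathbf 1_{\mathcal E}\right]\le p^{A/4}\frac{(kp^{-3A/2})^r}{r!}.$$

If $N\ge r+kp^{-A}$, then $\binom Nr\ge(kp^{-A})^r/r!$. By Markov's inequality this has probability at most $p^{A/4-rA/2}\le p^{-2-7A/4}$. Summing over $j$ and $k$ gives $p^{-7A/4}$.

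For (c), list the indices in the order in which they enter the sets $J_j(k)$. Cut the list into blocks of length $r$, the last possibly shorter. By (10) with $v=r+1$ and $L=(2+2A)\log p$, all block sums are at most $2\sqrt r\,t_1$, except with probability $p^{-7A/4}$. The set $J_j(k)$ meets at most $(k+r)/r$ blocks.

For (d), let $u$ equal $(k+2)^{-1/2}$ on $J_j(k)$, one on $T$, and zero elsewhere. Then $\|u\|^2+u_j^2=1+|T|$. Use (10) with $v=1+|T|$ and $L=v(1+3A/2)\log p$. For given $k$ and $|T|$ there are at most $p^{v}$ pairs $(j,T)$, so the total failure probability is at most $m^2p^{-5A/4}$.

Finally, $p^{-2A}+3p^{-7A/4}+m^2p^{-5A/4}\le p^{-A}$ for large $p$. ■

We now argue deterministically on the event of Lemma 6. Let

$$R=\max_j\min_k\{\Delta_j(k)+\psi(k)\},\qquad s=R/t_1,$$

and let $k_j$ attain the minimum for column $j$. Taking $k=p-1$ shows that $s\le2p$. Since $t_k^2-\bar t_k^2=2bt_1^2$, we have

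$$t_k\ge t_k-\bar t_k\ge bt_1\qquad(1\le k\le p).$$

Thus $k_j+\Delta_j(k_j)/(bt_1)\le s/b$. In particular $k_j\le s/b$, and each column of $\Omega_0$ has at most $s/b$ off-diagonal entries larger than $bt_1$ in absolute value.

*The selected threshold.* If $|Y_{ij}|>t_k$, then $|\Omega^0_{ij}|>bt_1$ or $|Z_{ij}|>\bar t_k$. By (b), $\hat k\le s/b+r+\hat kp^{-A}$. Therefore

$$l:=\max\{\hat k,\lceil\eta s\rceil\}\le\min\{p,\ 2(s/b+r)\}.$$

If $l>\hat k$, each column of $Y$ has at most $l-1<\eta s$ off-diagonal entries above $t_l$ in absolute value. Replacing the threshold $t_{\hat k}$ by $t_l$ thus changes each column by at most $\eta st_1=\eta R$ in $\ell_1$ norm. It suffices to show that the error at threshold $t_l$ is at most $(1+3\eta)R$.

*The error in one column.* Fix $j$ and write $k=k_j$ and $J=J_j(k)$. Soft thresholding of $\theta+z$ at level $t$ estimates $\theta$ with error at most

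$$\min\{t+|z|,\ |\theta|+(|z|-t)_+\}.$$

The error in column $j$ is therefore at most $\Delta_j(k)+kt_l+G$, where

$$G=\sum_{i\in J}|Z_{ij}|+\sum_{i\notin J}(|Z_{ij}|-t_l)_+.$$

If $k\ge1$, then $k/l\le1/(b\eta)$, and for large $p$

$$t_l\le t_k+\kappa\sqrt{2n^{-1}\log(1/(b\eta))}\le t_k+b\eta t_1.$$

Hence $kt_l\le kt_k+\eta R$. We bound $G$ in two cases.

If $s\ge6r/\eta$, then (a), (b) and (c) give

$$G\le2t_1\left\{\frac{s/b+r}{\sqrt r}+r+2(s/b+r)p^{-A}\right\}\le t_1(\eta s+6r)\le2\eta R.$$

If $s<6r/\eta$, then $l\le p^{A/2}$ for large $p$, so $t_l\ge\bar t_1$. By (b), the set $T=\{i\notin J:|Z_{ij}|>\bar t_1\}$ has at most $r$ elements. Thus $k+1+|T|\le m$, and (d) gives

$$G\le\sum_{i\in J}|Z_{ij}|+\sqrt{k+2}\sum_{i\in T}(|Z_{ij}|-\bar t_1)\le\sqrt{k+2}\;\bar t_1.$$

In both cases the column error is at most $\Delta_j(k)+\psi(k)+3\eta R\le(1+3\eta)R$. This proves the first inequality in (7) for $q=1$. For a symmetric matrix, interpolation between $q=1$ and $q=\infty$ bounds every $\ell_q$ norm by the $\ell_1$ norm. The second inequality holds because $\Delta_j(\deg(\Omega))\le\|\Omega-\Omega_0\|_{\ell_1}$ for all $j$. ■

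### 5.2 Proof of Theorem 2: Upper Bound

On $\mathcal M_1(\nu,d)$, condition (6) holds with $K=2\sqrt\nu$. Moreover $\sigma_m\le\nu$ and $\gamma\le(d+1)\lambda_n$. If $\kappa=\nu$ and $d\le p^{1-c}$, then $\psi(d)\le(1+2A/c)^{1/2}\rho_n$. Theorem 1 therefore gives the upper bound for $\hat\Omega$, and in particular settles bounded $d$.

By passing to subsequences, it remains to treat $d\to\infty$. Put $L=\log(p/d)$. Then $L\to\infty$, $\log p=o(dL)$ and $\rho_n\sim\nu d\sqrt{2L/n}$. We use penalized subset selection (cf. Birgé and Massart, 2001). The following lemma allows us to keep the constant when the variables are correlated.

**Lemma 7** *Let $\Sigma$ be symmetric with eigenvalues in $[\nu^{-1},\nu]$, and let $\beta$ have support $J$ with $|J|\le d$. Put*

$$D(T)=\min\{(\beta-u)'\Sigma(\beta-u):\operatorname{supp}(u)\subset T\}.$$

*For any $\eta>0$, one can assign to each $T$ with $|T|\le d$ a subset $T^\circ\subset T$ such that $D(T^\circ)\le(1+\eta)D(T)$ and $T^\circ$ takes at most $e^{C_1d}$ values. Here $C_1$ depends only on $\nu$ and $\eta$.*

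**Proof** Let $N=\lceil2\nu^4/\eta\rceil$ and $T_0=T\cap J$. Then $D(T_0)\le\nu\|\beta_{J\setminus T}\|^2\le\nu^2D(T)$.

Given $T_i$, let $u_i$ attain $D(T_i)$ and put $g=\Sigma(\beta-u_i)$. Let $H_i$ be the positions of the $Nd$ largest absolute entries of $g$, or all positions if there are fewer, with ties broken by index. Set $T_{i+1}=T_i\cup(T\cap H_i)$.

For any $U\supset T_i$, we have $D(T_i)-D(U)=g_U'\Sigma_{UU}^{-1}g_U$, which lies between $\nu^{-1}\|g_U\|^2$ and $\nu\|g_U\|^2$. Also $\|g_{T\setminus H_i}\|^2\le\|g\|^2/N\le\nu D(T_0)/N$. Consequently

$$D(T_i)-D(T)\le\nu^2\{D(T_i)-D(T_{i+1})\}+\nu^2D(T_0)/N.$$

For some $i<N$ the difference in braces is at most $D(T_0)/N$. Taking $T^\circ=T_i$ gives $D(T^\circ)-D(T)\le2\nu^4D(T)/N\le\eta D(T)$.

There are at most $2^d$ choices of $T_0$. Since $T_i$ determines $H_i$, there are at most $2^{Nd}$ choices of $T_{i+1}$ given $T_i$. So $T^\circ$ takes at most $N2^{(N^2+1)d}$ values. ■

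*The estimate.* An orthogonal transformation of the sample removes the mean at the cost of one observation, so assume $\mu=0$. Fix $j$. Let $\mathbf y$ hold the observations on $X_j$ and $\mathbf X$ those on the other variables. Then $\mathbf y=\mathbf X\beta+\mathbf e$, where $\beta=-\Omega^0_{-j,j}/\Omega^0_{jj}$. The noise $\mathbf e\sim\mathcal N(0,vI)$ is independent of $\mathbf X$, and $v=1/\Omega^0_{jj}$.

Let $P_T$ be the projection onto the span of the columns of $\mathbf X$ indexed by $T$, and let $\mathrm{RSS}(T)=\|(I-P_T)\mathbf y\|^2$. For fixed $0<\varepsilon<1$, define

$$\hat v=\frac1n\min_{|T|\le d}\mathrm{RSS}(T),\qquad\hat T=\operatorname*{argmin}_{|T|\le d}\{\mathrm{RSS}(T)+2(1+\varepsilon)\hat vL|T|\}.$$

With $\hat\beta$ the least squares estimate on $\hat T$, we estimate $\Omega^0_{jj}$ by $1/\hat v$ and $\Omega^0_{-j,j}$ by $-\hat\beta/\hat v$.

Each probabilistic statement below fails with probability $o(1/p)$, uniformly over the class, so all columns can be handled by a union bound. The letter $C$ now denotes absolute constants. Until the last step we rescale $\mathbf y$ so that $v=1$.

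*The design.* The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+\sqrt{2x}$ of $\sqrt n$ with probability at least $1-2e^{-x}$ (Davidson and Szarek, 2001). Take $k=2d$, $x=3dL$, and a union bound over supports. With $\Sigma$ the covariance matrix of $X_{-j}$,

$$\|\mathbf Xu\|^2=(1+o(1))\,n\,u'\Sigma u\quad\text{uniformly over }|\operatorname{supp}(u)|\le2d.\tag{11}$$

Condition on such an $\mathbf X$. Put $\mathbf f=\mathbf X\beta$ and $Q(T)=\|(I-P_T)\mathbf f\|^2$. Apply Lemma 7 with $\eta=\varepsilon^4$. By (11), $Q(T)=(1+o(1))nD(T)$, so

$$\|(P_T-P_{T^\circ})\mathbf f\|^2=Q(T^\circ)-Q(T)\le2\eta Q(T).\tag{12}$$

*The noise.* The number of sets $T$ with $|T\setminus T^\circ|=l$ is at most $e^{C_1d}\binom pl\le e^{lL+(C_1+1)d}$. Gaussian concentration gives $\mathbb P\{\|P_T\mathbf e\|>\sqrt d+\sqrt{2x}\}\le e^{-x}$. Taking $x=lL+(C_1+1)d+3\log p$, we find that for all $|T|\le d$

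$$\|P_T\mathbf e\|^2\le2L|T\setminus T^\circ|+o(dL).\tag{13}$$

Union bounds over the values of $T^\circ$ and of $T$, respectively, give

$$\begin{aligned}|\mathbf e'(I-P_{T^\circ})\mathbf f|^2&\le2(C_1d+2\log p)\,Q(T^\circ),\\|\mathbf e'(P_T-P_{T^\circ})\mathbf f|^2&\le2(dL+d+2\log p)\cdot2\eta Q(T).\end{aligned}$$

Hence, for large $n$,

$$\max\{|\mathbf e'(I-P_T)\mathbf f|,\ |\mathbf e'(P_T-P_{T^\circ})\mathbf f|\}\le3\sqrt{\eta dL\,Q(T)}.\tag{14}$$

*The selected model.* We have

$$\mathrm{RSS}(T)=\|\mathbf e\|^2+Q(T)+2\mathbf e'(I-P_T)\mathbf f-\|P_T\mathbf e\|^2.$$

By (13) and (14) this is at least $\|\mathbf e\|^2-CdL$. For the true support $J$ it is at most $\|\mathbf e\|^2$. Since $\|\mathbf e\|^2/n=1+O(\lambda_n)$,

$$\hat v/v=1+O(\lambda_n+dL/n).\tag{15}$$

The penalty per variable is thus $w=(2+2\varepsilon+o(1))L$.

Write $T=\hat T$, $k=|T|$ and $l=|T\setminus T^\circ|$. Comparing the criterion at $T$ and at $J$ gives

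$$Q(T)\le w(d-k)+6\sqrt{\eta dL\,Q(T)}+\|P_T\mathbf e\|^2.\tag{16}$$

In particular $Q(T)\le CdL$. Comparing it at $T$ and at $T^\circ$, and using (12)–(14), gives

$$wl\le\mathrm{RSS}(T^\circ)-\mathrm{RSS}(T)\le2Ll+C\sqrt\eta\,dL.$$

Since $w-2L\ge\varepsilon L$ and $\sqrt\eta=\varepsilon^2$, we get $l\le C\varepsilon d$. Then $\|P_T\mathbf e\|^2\le C\varepsilon dL$ by (13), and (16) yields

$$\|\mathbf X(\hat\beta-\beta)\|^2=Q(T)+\|P_T\mathbf e\|^2\le2L(d-k)+C\varepsilon dL.$$

*Conclusion.* Restore the scale $v$. The vector $\hat\beta-\beta$ has at most $d+k$ nonzero entries, and $(d+k)(d-k)\le d^2$. By (11),

$$\|\hat\beta-\beta\|_{\ell_1}^2\le(d+k)\|\hat\beta-\beta\|^2\le(1+C\varepsilon)\,2\nu vd^2L/n.$$

The error in column $j$ is at most

$$\hat v^{-1}\|\hat\beta-\beta\|_{\ell_1}+|v/\hat v-1|\,\nu\sqrt{d+1}.$$

As $v^{-1}\le\nu$, the first term is at most $(1+C\varepsilon)\rho_n$. By (15), the second is $o(\rho_n)$, because $\log p=o(dL)$ and $dL=o(n)$. Since $\varepsilon$ is arbitrary, the upper bound follows. ■

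### 5.3 Proof of Theorem 2: Lower Bound

We construct priors on symmetric matrices $\Theta$ of degree at most $d$ with $\|\Theta-I\|_{\ell_2}\to0$ uniformly. For fixed $\nu_1\in(1,\nu)$, the matrices $\nu_1\Theta$ eventually belong to $\mathcal M_1(\nu,d)$. By rescaling the data and letting $\nu_1\uparrow\nu$, it suffices to prove the bound for $\Theta$ with $\nu$ replaced by one.

Fix $0<\varepsilon<1$. Let $\mathbb P_\Theta$ be the law of $n$ observations from $\mathcal N(0,\Theta^{-1})$, and let $E_{ij}=e_ie_j'+e_je_i'$.

**Lemma 8** *Let $N\to\infty$ and $a=(1-\varepsilon)\sqrt{2n^{-1}\log N}\to0$. The following hold uniformly over symmetric $\Theta$ with $\|\Theta-I\|_{\ell_2}\le\zeta_n$, for any $\zeta_n\to0$.*

*(a) If $\Theta_1$ is symmetric and $\|\Theta_1-\Theta\|_F^2\le2a^2$, then $\mathbb P_{\Theta_1}\{d\mathbb P_{\Theta_1}/d\mathbb P_\Theta>N^{1-\varepsilon}\}\to0$.*

*(b) Let $i$ be uniform on a set $F$ with $j\notin F$ and $|F|\ge N$, and let the data have law $\mathbb P_{\Theta+aE_{ij}}$. For any estimate $\hat u\in\mathbb R^F$ and any $x>0$, $\ \mathbb P\{\|\hat u-xe_i\|_{\ell_1}<x\}\to0$.*

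**Proof** Let $x_k$ be the eigenvalues of $\Theta^{-1/2}(\Theta_1-\Theta)\Theta^{-1/2}$, so that $\sum x_k^2\le(2+o(1))a^2$. Under $\mathbb P_{\Theta_1}$, each observation contributes

$$\tfrac12\sum_k\{\log(1+x_k)-g_k^2x_k/(1+x_k)\}$$

to the log likelihood ratio, with independent standard normal $g_k$. The total has mean $(1+o(1))n\sum x_k^2/4\le\{(1-\varepsilon)^2+o(1)\}\log N$ and variance $O(\log N)$. Chebyshev's inequality gives (a).

For (b), the events $\mathcal A_i=\{\|\hat u-xe_i\|_{\ell_1}<x\}$, $i\in F$, are disjoint. By (a), $\mathbb P_{\Theta+aE_{ij}}(\mathcal A_i)\le o(1)+N^{1-\varepsilon}\mathbb P_\Theta(\mathcal A_i)$. The average over $i$ is at most $o(1)+N^{-\varepsilon}$. ■

We also use the truncated second moment method (cf. Ingster, 1997). If $\Lambda_1,\ldots,\Lambda_N$ are independent, nonnegative and of mean one, then truncation at $x$ gives

$$\mathbb E\Big|\frac1N\sum_i\Lambda_i-1\Big|\le2\max_i\mathbb E[\Lambda_i\mathbf 1(\Lambda_i>x)]+\sqrt{x/N}.\tag{17}$$

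By passing to subsequences, we may assume that $d\to\infty$ or that $d$ is constant.

**Diverging degree.** We use a block prior, as Su and Candès (2016) do in regression. Take disjoint sets $F_1,\ldots,F_d\subset\{2,\ldots,p\}$ of size $N=\lfloor(p-1)/d\rfloor$, and draw $i_l$ uniformly from $F_l$, independently. With $a$ as in Lemma 8, put

$$\Theta=I+a\sum_{l=1}^dE_{i_l1}.$$

Then $\|\Theta-I\|_{\ell_2}=a\sqrt d\to0$. Apply Lemma 8(b) to each $i_l$, conditionally on the others. For any estimate, the expected number of sets $F_l$ on which the first column has $\ell_1$ error below $a$ is $o(d)$. By Markov's inequality, the total error is at least $(1-o_p(1))da$. Since $\log N\sim\log(p/d)$ and $\varepsilon$ is arbitrary, this is the required bound.

**Constant degree.** Fix an integer $G$, and put $N=\lfloor p/(G(2d+1))\rfloor$. Form $G$ disjoint groups of $(2d+1)N$ variables, and let $\Theta$ be the identity on any remaining variables. We first work within one group.

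Divide the group into $N$ hubs and sets $F_1,\ldots,F_d$ of size $2N$. Let $\pi_l$ be a uniformly random injection from the hubs into $F_l$, and give each hub a uniform sign $s_j$, all independently. With $a$ as in Lemma 8, define

$$z=\frac a{\sqrt{d+2}},\qquad B_j=\sum_{l=1}^dE_{\pi_l(j)j},\qquad\Theta=I+\sum_j\{(a+z)B_j+2zs_je_je_j'\}.$$

The graph is a union of disjoint stars of degree $d$, and $\|\Theta-I\|_{\ell_1}\to0$. For each hub $j$, let

$$\Theta^{(j)}=\Theta-zB_j-2zs_je_je_j'.$$

In $\Theta^{(j)}$ the edges at $j$ are weakened to $a$, and the sign $s_j$ is erased. Note that $\|\Theta^{(j)}-\Theta\|_F^2=(2d+4)z^2=2a^2$.

Given $\Theta$, the ratios $\Lambda_j=d\mathbb P_{\Theta^{(j)}}/d\mathbb P_\Theta$ involve different stars, so they are independent under $\mathbb P_\Theta$. By Lemma 8(a) and (17) with $x=N^{1-\varepsilon}$,

$$\Big\|\mathbb P_\Theta-\frac1N\sum_j\mathbb P_{\Theta^{(j)}}\Big\|_{\mathrm{TV}}\to0\tag{18}$$

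uniformly over the prior.

Fix $j$ and any estimate. Suppose that the data are drawn from $\mathbb P_{\Theta^{(j)}}$, while the target remains $\Theta$. Then $s_j$ is independent of the data, so the error in the entry $(j,j)$ is below $2z$ with probability at most $1/2$.

Given all other parameters, $\pi_l(j)$ is uniform on $N+1$ elements of $F_l$. By Lemma 8(b) with $x=a+z$, the error of column $j$ on $F_l$ is below $a+z$ with probability $o(1)$. Therefore the $\ell_1$ error is below

$$x_n:=d(a+z)+2z=(d+\sqrt{d+2})\,a$$

with probability at most $1/2+o(1)$. Averaging over $j$ and using (18), the same holds when the data are drawn from $\mathbb P_\Theta$.

Now use independent copies of this prior on the $G$ groups. The posterior is a product over the groups. The probability that an estimate has error below $x_n$ on every diagonal block is thus at most the product of the optimal probabilities for the separate blocks, which is at most $2^{-G}+o(1)$. Since $\log N\sim\log p$, and $G$ and $\varepsilon$ are arbitrary, the proof is complete. ■

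### 5.4 Proof of Theorem 3

The upper bound follows from Theorem 1, as in Section 5.2. For the lower bound we make the same reduction as in Section 5.3. We hide one sign in each of many rows, following the idea of the two-directional method of Cai and Zhou (2012). To retain the constant, we also randomize the diagonal.

Take disjoint sets $F$ and $H$ of sizes $N=\lfloor p/2\rfloor$ and $h=\lfloor(1-\varepsilon)N\rfloor$. Let $a=(1-\varepsilon)\sqrt{2n^{-1}\log p}$. Draw independent uniform injections $\pi_1,\ldots,\pi_d:H\to F$. Independently, for each $j\in H$, draw a uniform sign $s_j$ and a variable $w_j$ uniform on $[0,da]$. Put

$$\Theta=I+\sum_{j\in H}\Big\{w_je_je_j'+as_j\sum_{l=1}^dE_{\pi_l(j)j}\Big\}.$$

Then $\deg(\Theta)\le d$ and $\|\Theta-I\|_{\ell_1}\le2da\to0$.

**Lemma 9** *Fix $j\in H$ and condition on the parameters attached to all other elements of $H$. The laws of the data given $s_j=1$ and given $s_j=-1$ are at total variation distance $o(1)$, uniformly.*

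**Proof** The matrix $B=\Theta_{-j,-j}$ is now fixed. The vector $u=\Theta_{-j,j}$ equals $as_j\sum_le_{\pi_l(j)}$, where the $\pi_l(j)$ are independent and uniform on sets of size $N-h+1\ge\varepsilon N$. We have

$$X_j\sim\mathcal N\big(0,(1+w_j-u'B^{-1}u)^{-1}\big),\qquad X_{-j}\mid X_j\sim\mathcal N(-B^{-1}uX_j,\ B^{-1}).$$

Here $0\le u'B^{-1}u\le2(da)^2$, while $w_j$ is uniform on an interval of length $da$. Deleting $u'B^{-1}u$ from the first formula therefore changes the law of the whole sample by at most $2da$ in total variation.

In this modified model, the vector $\mathbf x$ of observations on $X_j$ is independent of $u$. With probability tending to one, $\|\mathbf x\|^2\le(1+\varepsilon/2)n$. Given such an $\mathbf x$, the statistic

$$-\|\mathbf x\|^{-2}B\sum_{t=1}^nX_j^{(t)}X_{-j}^{(t)}\ \sim\ \mathcal N(u,\ B/\|\mathbf x\|^2)$$

is sufficient for $u$. For large $n$ its covariance dominates $I/((1+\varepsilon)n)$. It can thus be generated by adding independent noise to $u+V$, where $V\sim\mathcal N(0,I/((1+\varepsilon)n))$.

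It remains to show that, for either sign, the laws of $u+V$ and $V$ are close. Add the $d$ independent summands of $u$ one at a time. Convolution does not increase total variation, so the distance is at most $d$ times that for a single summand.

For one summand, the likelihood ratio is an average of at least $\varepsilon N$ independent variables $\Lambda=\exp(\theta g-\theta^2/2)$. Here $g$ is standard normal and $\theta^2=(1+\varepsilon)na^2\le2(1-\varepsilon)\log p$. Moreover,

$$\mathbb E[\Lambda\mathbf 1(\Lambda>p^{1-\varepsilon/2})]=\mathbb P\{\theta g+\theta^2/2>(1-\varepsilon/2)\log p\}\le p^{-\varepsilon^2/16}.$$

By (17), the total distance is $O(dp^{-\varepsilon^2/16})$. This tends to zero because $\log d=o(\log p)$. ■

Let $\bar\Theta$ be any estimate and let $\mathbf 1_F$ be the indicator vector of $F$. For $j\in H$ we have $(\Theta\mathbf 1_F)_j=das_j$. Let $y_j$ be the point of $[-1,1]$ nearest to $(\bar\Theta\mathbf 1_F)_j/(da)$. By Hölder's inequality, for every $q$,

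$$\|\bar\Theta-\Theta\|_{\ell_q}\ge\frac1N\sum_{j\in H}\big|(\bar\Theta\mathbf 1_F)_j-das_j\big|\ge\frac{da}N\sum_{j\in H}(1-s_jy_j).$$

For $j\ne k$, the product $s_ky_jy_k$ is a function of the data and of the parameters conditioned on in Lemma 9, and it is bounded by one. Hence $\mathbb E(s_jy_js_ky_k)=o(1)$ uniformly, and $h^{-1}\sum_js_jy_j\to0$ in mean square. Thus

$$\|\bar\Theta-\Theta\|_{\ell_q}\ge(1-\varepsilon-o_p(1))\,da.$$

As $\varepsilon$ is arbitrary, the theorem follows. ■

### 5.5 Proof of Theorem 4

Let $t=\nu\sqrt{2n^{-1}\log(p/d_*)}$ and $d=\lfloor Mt^{-\alpha}\rfloor$. Then $t\asymp\lambda_n$, $d\asymp d_*$, $\log(p/d)\sim\log(p/d_*)$ and $dt\sim Mt^{1-\alpha}$.

On $\mathcal M_2$ we have $\gamma\le(1+d_*)\lambda_n\to0$, so Theorem 1 applies with $\kappa=\nu$. For column $j$, let $k\le d$ be the number of off-diagonal entries exceeding $t$ in absolute value. Then

$$\Delta_j(k)+kt=\sum_{i\ne j}\min\{|\Omega^0_{ij}|,t\}\le Mt^{1-\alpha}.$$

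Since $k\sqrt{\log(d/k)}\le d$ for $1\le k\le d$,

$$\psi(k)\le kt_d+\nu d\sqrt{2/n}+\sqrt{d+2}\;t_1\le(1+2A/c)^{1/2}kt+o(dt).$$

The first inequality in (7), with $A$ and $\varepsilon$ small, gives the upper bound.

For the lower bounds, use the prior for diverging degree from Section 5.3, or the prior from Section 5.4, with this $d$. The off-diagonal part of each column of $\nu_1\Theta$ is a sum of at most $d$ signed coordinate vectors, each multiplied by $\nu_1a$, and $\nu_1a\le t$ for large $n$. By subadditivity of $x\mapsto x^\alpha$, the $\alpha$th powers of its absolute entries sum to at most $dt^\alpha\le M$. Both priors are therefore supported on $\mathcal M_2$, and they give the lower bound $dt\sim Mt^{1-\alpha}$. ■
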